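# Computing dissimilar $k$-tuples of solutions for tractable SAT: parity matters

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise Hamming distances of $k$ assignments to $n$ Boolean variables sum to at most $\lfloor k^2/4\rfloor n$. We ask whether a given formula has $k$ satisfying assignments, not necessarily distinct, that come within $s$ of this bound. For $k=2$ and 2CNF formulas, the problem is known to be fixed-parameter tractable in $s$. We show that for larger $k$ the answer depends on parity. For 2CNF formulas, the problem is NP-complete with $s=0$ for every odd $k\ge3$, but solvable in time $2^{O(ks)}$ times a polynomial for every even $k$. For fixed even $k$, the single-exponential dependence on $s$ is optimal under the Exponential Time Hypothesis. For XOR formulas and fixed $k\ge 2$, the case $s=0$ is polynomial-time solvable if $k\equiv2\pmod4$ and NP-complete otherwise. Finally, the analogous problem for the minimum distance is W[1]-hard for every even $k\ge4$, even for double Horn formulas.

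## 1 Introduction

A list of solutions is most useful to a decision maker when its members differ substantially. For Boolean formulas, finding such a list can be hard even when finding one solution is easy. Crescenzi and Rossi [3] classified the approximability of finding two satisfying assignments at maximum Hamming distance. Gima, Iwamasa, Kobayashi, Kurita, Otachi, and Saito [1], and independently Misra, Mittal, and Rai [2], studied its parameterized complexity.

Two results of [1] are our starting point. The first concerns **Dissimilar Pair of Solutions**, which asks for two satisfying assignments that agree on at most $s$ variables.

**Theorem 1 ([1]).** *For 2CNF formulas with $n$ variables, Dissimilar Pair of Solutions can be solved in time $2.3146^s n^{O(1)}$.*

The algorithm also constructs such a pair when one exists. The second result is a polynomial-time algorithm that maximizes the sum of the pairwise distances of $k$ solutions of a double Horn formula, a special kind of 2CNF formula.

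Does Theorem 1 extend to $k$ solutions under this objective? A variable that is true in exactly $a$ of the $k$ assignments contributes $a(k-a)\le\lfloor k^2/4\rfloor$ to the sum. This is the counting argument behind the Plotkin bound [4], and it leads to the following problem.

> **Problem.** Dissimilar $k$-Tuple
>
> **Input.** A Boolean formula $\varphi$ over a set $X$ of $n$ variables.
>
> **Parameter.** $s$
>
> **Task.** Decide whether $\varphi$ has satisfying assignments $\alpha_1,\dots,\alpha_k$ with $\sum_{i<j}|\alpha_i\triangle\alpha_j|\ge\lfloor k^2/4\rfloor n-s$.

Here $\alpha_i\triangle\alpha_j$ is the set of variables on which the two assignments differ. As in [1], repetitions are allowed. The case $k=2$ is Dissimilar Pair of Solutions.

For every fixed $k\ge3$, we determine the parameterized complexity of this problem on 2CNF, Horn, dual Horn, and XOR formulas.

**Table 1.** The complexity of Dissimilar $k$-Tuple for fixed $k\ge3$.

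| | $k$ odd | $k\equiv0\pmod4$ | $k\equiv2\pmod4$ |
|---|---|---|---|
| 2CNF | NP-complete with $s=0$ (Thm. 4) | **FPT** (Thm. 6) | **FPT** (Thm. 6) |
| Horn, dual Horn | NP-complete with $s=0$ (Thm. 4) | NP-complete with $s=0$ (Thm. 4) | NP-complete with $s=0$ (Thm. 4) |
| XOR | NP-complete with $s=0$ (Thm. 7) | NP-complete with $s=0$ (Thm. 7) | **P** with $s=0$; NP-complete for some constant $s$ (Thm. 7) |

Thus, for 2CNF formulas, the problem is tractable for two solutions, hard for three, tractable for four, and so on. Our main result is the algorithm for even $k$. It is deterministic and runs in time $2^{O(ks)}$ times a polynomial. It is fixed-parameter tractable in $s$ alone even if the even number $k$ is part of the input. For each fixed even $k$, a running time subexponential in $s$ would contradict the Exponential Time Hypothesis (ETH).

Unlike in the double Horn case, repeating an optimal pair does not suffice. Let $k=2r$, and let the solutions be the independent sets of an odd cycle with at least $r$ vertices. An optimal pair misses one vertex, so $r$ copies of it fall short of the bound by $r^2$. In contrast, $r$ pairs that miss different vertices fall short by only $r$.

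The closing remark of [1] suggests maximizing the minimum distance instead of the sum. Near the Plotkin bound, this makes the problem W[1]-hard for every even $k\ge4$, even for double Horn formulas (Theorem 8). The same gadget settles a case left open in [2].

**Related work.** For more than two solutions, Austrin et al. [5] give exponential-time algorithms for bounded-width CNF formulas, and Goswami and Srinivasan [6] study Max-CSPs and the local lemma regime. General frameworks such as [7] use the size of the solutions as a parameter. We are not aware of earlier work on the parameter $s$ for $k\ge3$.

The recursion in our algorithm follows the top-down construction of unbreakable decompositions by Cygan et al. [8]. Kumabe [9] and Anand, Kipouridis, and Węgrzycki [10] recently used important separators to compute edge-unbreakable decompositions in single-exponential time; see also [11]. Our Lemma 3 is an uncrossing argument in the same spirit. We need vertex cuts rather than edge cuts, but we only have to control an explicit list of them, which Lemma 2 extracts from the formula.

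## 2 Preliminaries

**Boolean formulas.** We use the formula classes of [1]. In particular, a CNF formula is *antimonotone* if all its literals are negative, *monotone* if all are positive, and *double Horn* if it is both Horn and dual Horn. Every conjunction of implications $x\to y$ is double Horn. We write a unit clause as $\ell\lor\ell$, and we regard XOR formulas as linear systems over $\mathbb F_2$.

A *block* is a set of variables joined by a cycle of implications. Its variables are equal in every solution, so we use a block in clauses as if it were one variable. A *complementary pair* is a pair of satisfying assignments that differ on all variables.

**Labelings.** Let $[k]=\{1,\dots,k\}$. We represent $(\alpha_1,\dots,\alpha_k)$ by the *labeling* $\lambda(x)=\{i:\alpha_i(x)=1\}$, and put $\lambda(\neg x)=[k]\setminus\lambda(x)$. The labeling is *feasible* if every $\alpha_i$ satisfies $\varphi$. For a clause $\ell\lor\ell'$, this means $\lambda(\neg\ell)\subseteq\lambda(\ell')$.

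The *cost* of a labeling is
$$c(\lambda)=\sum_x\Bigl(\lfloor k^2/4\rfloor-|\lambda(x)|\,(k-|\lambda(x)|)\Bigr),$$
where $x$ ranges over its domain. Dissimilar $k$-Tuple asks for a feasible labeling of cost at most $s$. For fixed $k$, the problem is in NP.

A subset of $[k]$ is *balanced* if its size is $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. A variable with a balanced label costs $0$, and any other variable costs at least $1$. If $k=2r$, the cost of $x$ is $(|\lambda(x)|-r)^2$. Alternating between the members of a complementary pair gives a feasible labeling of cost $0$.

**Graphs.** We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$, and $N[C]=C\cup N(C)$. A *separation* of a graph $H$ is a pair $(P,Q)$ with $P\cup Q=V(H)$ and no edge between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P\cap Q|$.

**Theorem 2 (Hell and Nešetřil [12]).** *For every fixed loopless non-bipartite graph $H$, it is NP-complete to decide whether a given graph has a homomorphism to $H$.*

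Let $S$ and $T$ be disjoint vertex sets of a directed multigraph. An *$s$-cut* is a vertex set $R\supseteq S$ that avoids $T$ and is left by at most $s$ arcs. It is *rooted* if all its vertices are reachable from $S$ within $R$. The enumeration of important cuts gives the following.

**Theorem 3 (see [13, Section 8.5]).** *In time $4^s$ times a polynomial, one can list at most $4^s$ $s$-cuts such that every rooted $s$-cut is contained in one of them.*

## 3 Hardness for 2CNF, Horn, and dual Horn formulas

**Theorem 4.** *Dissimilar $k$-Tuple with $s=0$ is NP-complete*

1. *for antimonotone or monotone 2CNF formulas, for every fixed odd $k\ge3$;*
2. *for antimonotone or monotone 3CNF formulas, for every fixed even $k\ge2$.*

*Proof.* Negating all variables preserves distances, so we only treat antimonotone formulas.

Let $k=2r+1\ge3$. Given a graph $G$, take the clause $\neg x_u\lor\neg x_v$ for every edge $uv$. A feasible labeling of cost $0$ gives each vertex a set of size $r$ or $r+1$, with disjoint sets on adjacent vertices. All the sets can be shrunk to size $r$. Hence such a labeling exists if and only if $G$ has a homomorphism to the Kneser graph, in which two $r$-subsets of $[k]$ are adjacent when they are disjoint.

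This graph is loopless. The cyclic intervals of length $r$ starting at $0,r,2r,\dots$ modulo $k$ form a cycle of odd length $k$ in it. Theorem 2 therefore applies.

For even $k$, we adapt the reduction of [1] from Set Splitting. That problem asks for a 2-coloring of a universe in which none of the given sets is monochromatic, and it is NP-complete for sets of size at most three [14]. For each element $v$, take variables $x_v,y_v$ and the clause $\neg x_v\lor\neg y_v$. For each set $F$, take the clauses $\bigvee_{v\in F}\neg x_v$ and $\bigvee_{v\in F}\neg y_v$.

A valid 2-coloring gives a complementary pair with $y_v=\neg x_v$. Conversely, in a feasible labeling of cost $0$, the labels of $x_v$ and $y_v$ are disjoint sets of size $k/2$, so they are complementary. The values $\alpha_1(x_v)$ then form a valid 2-coloring. ∎

For 2CNF formulas and even $k$, the problem is hard when $s$ is unbounded.

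**Theorem 5.** *For every fixed even $k\ge2$, Dissimilar $k$-Tuple is NP-complete for 2CNF formulas. Under ETH, it cannot be solved in time $2^{o(s)}|\varphi|^{O(1)}$.*

*Proof.* We reduce from Independent Set. Under ETH, this problem has no $2^{o(p)}$-time algorithm on $p$-vertex graphs [15].

Given such a graph $G$, create blocks $h_1,\dots,h_k$ of size $M=k^2p$ and a variable $x_v$ for each vertex $v$. Add the clauses $\neg h_i\lor\neg h_j$ for $i\ne j$, $x_v\to h_1$ for each vertex $v$, and $\neg x_u\lor\neg x_v$ for each edge $uv$.

In a feasible labeling, the numbers $a_i=|\lambda(h_i)|$ sum to at most $k$. The blocks therefore contribute
$$M\sum_i a_i(k-a_i)\le Mk(k-1)$$
to the sum of distances. Equality holds exactly when all $a_i=1$, and otherwise the loss is at least $M$. The variables $x_v$ contribute less than $M$ in total, so every optimal labeling has all $a_i=1$.

Each $\lambda(x_v)$ is then either empty or the singleton $\lambda(h_1)$, and the vertices of the second kind may form any independent set. The maximum sum is thus $(k-1)(Mk+\mathrm{ind}(G))$, where $\mathrm{ind}(G)$ is the independence number. The formula has $O(p)$ variables, so the resulting parameter is $s=O(p)$. ∎

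## 4 Fixed-parameter tractability for 2CNF formulas and even $k$

In this section, $k=2r$ and $\varphi$ is a 2CNF formula.

**Theorem 6.** *For 2CNF formulas and even $k$, Dissimilar $k$-Tuple can be solved in time $2^{O(s\min\{k,s\})}(|\varphi|+k)^{O(1)}$, where $k$ may be part of the input.*

We first use Theorem 1 to reduce to a problem whose only binary clauses are implications. We then solve that problem by dynamic programming over a recursive decomposition. The bags of the decomposition may be large, but only $2^{O(ks)}$ labelings of each bag need to be considered.

**Lemma 1.** *Suppose that $\varphi$ has a feasible labeling $\lambda$ of cost at most $s$. Then it has two satisfying assignments that agree on at most $s$ variables. If $s<r$, it has a complementary pair.*

*Proof.* Define assignments $\alpha$ and $\beta$ as follows. A literal whose label has more than $r$ elements is true in both. A literal $\ell$ with a balanced label is true in $\alpha$ exactly when $1\in\lambda(\ell)$, and true in $\beta$ exactly when $1\notin\lambda(\ell)$.

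For a clause $\ell\lor\ell'$, we have $\lambda(\ell)\cup\lambda(\ell')=[k]$. So either one of the two labels has more than $r$ elements, or they are complementary balanced sets. In both cases $\alpha$ and $\beta$ satisfy the clause. They agree only on variables with unbalanced labels, of which there are at most $s$.

For the second claim, consider the graph on the literals with edges $\{\neg\ell,\ell'\}$ and $\{\ell,\neg\ell'\}$ for every clause $\ell\lor\ell'$. Negation permutes its components. If it fixes none, make one component of each exchanged pair true and the other false. Every clause then has exactly one true literal, so this assignment and its complement form a complementary pair.

Otherwise, let $\ell_0,\dots,\ell_m=\neg\ell_0$ be a shortest path joining any literal to its negation. By minimality, $\ell_0,\dots,\ell_{m-1}$ have distinct variables. Put $\delta_i=\bigl||\lambda(\ell_i)|-r\bigr|$, so that $\delta_m=\delta_0$. The labels of adjacent literals are nested, and hence
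$$2r=|\lambda(\ell_0)\triangle\lambda(\ell_m)|\le\sum_{i=1}^m(\delta_{i-1}+\delta_i)\le2\sum_{i=0}^{m-1}\delta_i^2\le2s.$$
This is impossible if $s<r$. ∎

If $s<r$, it therefore suffices to test for a complementary pair. This takes polynomial time by Theorem 1 with parameter $0$. From now on we assume $s\ge r\ge1$. Then $k\le2s$, so it is enough to achieve time $2^{O(ks)}|\varphi|^{O(1)}$.

Use Theorem 1 to find satisfying assignments $\alpha,\beta$ whose set $Z$ of agreeing variables has size at most $s$. If there are none, reject by Lemma 1. After negating suitable variables, which preserves costs, we may assume that $\alpha=0$ and $\beta=1$ on $V=X\setminus Z$. Every clause with all its variables in $V$ is then an implication.

We try all labelings of $Z$ that satisfy the clauses within $Z$. There are at most $2^{ks}$ of them. Once such a labeling is fixed, a clause between $Z$ and a variable $v\in V$ gives a lower or upper bound on the set $\lambda(v)$.

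We are left with a digraph $D$ on $V$ and sets $L_v,U_v\subseteq[k]$ for $v\in V$. Call a labeling of a subset of $V$ *valid* if it satisfies
$$L_v\subseteq\lambda(v)\subseteq U_v\qquad\text{and}\qquad\lambda(u)\subseteq\lambda(v)$$
for all vertices $v$ and all arcs $(u,v)$ within its domain. It remains to compute the minimum cost of a valid labeling of $V$, if that cost is at most $s$. We accept if, for some labeling of $Z$, the two costs sum to at most $s$.

Let $G$ be the underlying undirected graph of $D$. The next lemma locates the vertices whose labels need to differ from a given balanced set.

**Lemma 2.** *Let $H$ be an induced subgraph of $G$, let $\mu$ be a valid labeling of a set $W\subseteq V(H)$, and let $A$ be a balanced set in the image of $\mu$. In time $4^s$ times a polynomial, one can list at most $4^s$ separations $(P,Q)$ of $H$, each of order at most $s$ and with $P\cap\mu^{-1}(A)=\emptyset$, such that the following holds.*

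*If $\mu$ has a valid extension $\lambda$ to $V(H)$ of cost at most $s$, then it has a valid extension $\lambda'$ to $V(H)$ with $c(\lambda')\le c(\lambda)$ that equals $A$ outside $P$, for some listed $(P,Q)$.*

*Proof.* Within this proof, set $L_w=U_w=\mu(w)$ for $w\in W$. The valid labelings of $V(H)$ are then exactly the valid extensions of $\mu$.

Construct a directed multigraph with two copies $v^+,v^-$ of each $v\in V(H)$. Add single arcs $v^+\to v^-$ and $v^-\to v^+$. For every arc $(u,v)$ of $D$ within $V(H)$, add *thick* arcs $u^+\to v^+$ and $v^-\to u^-$, each of multiplicity $s+1$. Define the disjoint sets
$$S=\{v^+:L_v\not\subseteq A\}\cup\{v^-:A\not\subseteq U_v\},\qquad T=\{w^+,w^-:w\in\mu^{-1}(A)\}.$$

Apply Theorem 3. For each listed cut $R^*$, let $P$ consist of the vertices with at least one copy in $R^*$, and let $Q$ consist of those with at most one copy in $R^*$. No thick arc leaves $R^*$, so every neighbor of a vertex in $P\setminus Q$ lies in $P$. Thus $(P,Q)$ is a separation. Each vertex of $P\cap Q$ contributes an arc leaving $R^*$, so the order is at most $s$. Since $R^*$ avoids $T$, the set $P$ avoids $\mu^{-1}(A)$.

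Now let $\lambda$ be as in the statement, and put
$$R=\{v^+:\lambda(v)\not\subseteq A\}\cup\{v^-:A\not\subseteq\lambda(v)\}.$$
By validity, $R$ contains $S$, avoids $T$, and is left by no thick arc. If exactly one copy of $v$ lies in $R$, then $\lambda(v)$ is a proper subset or a proper superset of $A$. As $k$ is even, $\lambda(v)$ is then unbalanced. There are at most $s$ such vertices, so $R$ is an $s$-cut.

Let $R'$ be the set of vertices reachable from $S$ within $R$. It is a rooted $s$-cut, so it is contained in a listed cut $R^*$. Call $v$ *kept* if it has a copy in $R'$. If $v$ is kept, then every copy of $v$ in $R$ also lies in $R'$. Define $\lambda'(v)=\lambda(v)$ for kept vertices and $\lambda'(v)=A$ for the others. Then $c(\lambda')\le c(\lambda)$, and $\lambda'$ equals $A$ outside the set $P$ obtained from $R^*$.

It remains to check validity. A vertex $v$ that is not kept has no copy in $S$, so $L_v\subseteq A\subseteq U_v$. An arc $(u,v)$ can only be violated if exactly one of its ends is kept.

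- If only $u$ is kept, then $\lambda(u)\subseteq A$. Otherwise $u^+\in R'$, and hence $v^+\in R'$.
- If only $v$ is kept, then $A\subseteq\lambda(v)$. Otherwise $v^-\in R'$, and hence $u^-\in R'$.

Thus $\lambda'$ is valid. ∎

Next we construct a bag that meets each listed set $P$ in few vertices.

**Lemma 3.** *Let $H$ be a graph, let $W\subseteq V(H)$, and let $\mathcal S$ be a family of separations $(P,Q)$ of $H$, each of order at most $s$ and with $|W\setminus Q|\le s$. In time polynomial in $|V(H)|+|\mathcal S|$, one can find a set $B$ with $W\subseteq B\subseteq V(H)$ such that*

1. *every component of $H-B$ has at most $2s$ neighbors, and*
2. *$|B\cap P|\le2s$ for every $(P,Q)\in\mathcal S$.*

*Proof.* Start with $B=V(H)$. We show that whenever (2) fails, there is a smaller set that still contains $W$ and satisfies (1).

Suppose that $|B\cap P|>2s$ for some $(P,Q)\in\mathcal S$. Call a component $K$ of $H-B$ *heavy* if
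$$|K\cap P\cap Q|>|N(K)\setminus Q|.$$
Let $J$ be the union of the heavy components, so that $N(J)\subseteq B$. Define
$$Y=\bigl((P\cap Q)\setminus J\bigr)\cup\bigl(N(J)\setminus Q\bigr),\qquad I=(P\setminus Q)\setminus N[J].$$
The definition of heavy gives $|Y|\le|P\cap Q|\le s$. The sets $I$, $Y$, and $P\cap J$ partition $P$. In particular, $B\cap P\subseteq I\cup Y$. Also $N(I)\subseteq Y$, because $N(I)$ lies in $P$ and avoids $J$.

Put
$$B'=(B\setminus P)\cup Y\cup(W\cap I).$$
This set contains $B\setminus I$ and $W$. Since $W\cap I\subseteq W\setminus Q$, we have $|B'|\le|B\setminus P|+2s<|B|$.

Let $K'$ be a component of $H-B'$. If $K'$ meets $I$, then $K'\subseteq I$ because $N(I)\subseteq B'$. Its neighbors then lie in $Y\cup(W\cap I)$, which has at most $2s$ vertices.

Otherwise $K'$ avoids $B$, so it lies in a component $K$ of $H-B$. If $K$ is heavy, then $K$ avoids $B'$, and so $K'=K$. If $K$ is not heavy, then $K\cap P\subseteq I\cup Y$, and so $K'\subseteq Q\setminus P$ and $N(K')\subseteq Q$. Moreover, $K\cap B'=K\cap P\cap Q$. It follows that
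$$|N(K')|\le|N(K)\cap Q|+|K\cap P\cap Q|\le|N(K)|\le2s.$$

Thus $B'$ satisfies (1). After at most $|V(H)|$ replacements, (2) holds as well. ∎

*Proof of Theorem 6.* We may assume $V\neq\emptyset$. A *region* is a nonempty set $C\subseteq V$ with $|N(C)|\le4s$ in $G$. For a labeling $\tau$ of $N(C)$, let $\mathrm{opt}_C(\tau)$ be the minimum cost of a valid labeling of $N[C]$ extending $\tau$. We set this value to $\infty$ if no such labeling has cost at most $s$. The value we need is $\mathrm{opt}_V$ of the empty labeling.

Given a region $C$, let $H=G[N[C]]$. We will construct a bag $B$ and a list $\mathcal L$ of $2^{O(ks)}$ labelings of $B$ with the following properties.

- **(a)** $N(C)\subsetneq B\subseteq N[C]$, and every component of $H-B$ is a region.
- **(b)** Every finite value $\mathrm{opt}_C(\tau)$ is attained by a labeling whose restriction to $B$ is in $\mathcal L$.

The components of $H-B$ will lie in $C$, so their neighborhoods in $H$ and in $G$ coincide.

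If $|N[C]|\le4s$, take $B=N[C]$ and list all its labelings. Otherwise, choose $W$ with $N(C)\subseteq W\subseteq N[C]$ and $|W|=4s+1$. Say that a separation $(P,Q)$ of $H$ *breaks* $W$ if it has order at most $s$ and both $|W\setminus P|$ and $|W\setminus Q|$ exceed $s$. We can search for one with $2^{O(s)}$ minimum vertex cut computations, one for each pair of disjoint $(s+1)$-subsets of $W$.

*Case 1: some separation $(P,Q)$ breaks $W$.* Take $B=W\cup(P\cap Q)$ and list all its labelings. We have $|B|\le5s+1$. Each component of $H-B$ lies on one side of the separation, and it has no neighbor among the at least $s+1$ vertices of $W$ strictly on the other side. It therefore has at most $4s$ neighbors. Both (a) and (b) hold.

*Case 2: no separation breaks $W$.* We claim that every valid labeling $\lambda$ of $V(H)$ of cost at most $s$ gives the same balanced label to more than $s$ vertices of $W$.

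Let $Y$ be the set of vertices with unbalanced labels, so that $|Y|\le s$. Since $k$ is even, nested balanced sets are equal. Hence $\lambda$ is constant on each component of $H-Y$. Suppose that every component contains at most $s$ vertices of $W$. Then some union $J$ of components contains between $s+1$ and $2s$ of them, and the separation $(J\cup Y,V(H)\setminus J)$ breaks $W$. This contradiction proves the claim.

Apply Lemma 2 to every valid labeling $\mu$ of $W$ and every balanced set $A$ with $|\mu^{-1}(A)|>s$. Let $\mathcal S$ be the resulting family of $2^{O(ks)}$ separations. Each $(P,Q)\in\mathcal S$ has $|W\setminus P|>s$. As it does not break $W$, it has $|W\setminus Q|\le s$. Lemma 3 therefore applies and gives a bag $B$ satisfying (a).

Let $\mathcal L$ consist of all labelings of $B$ that are constant on $B\setminus P$ for some $(P,Q)\in\mathcal S$. There are at most $|\mathcal S|\cdot2^{k(2s+1)}=2^{O(ks)}$ of them. To verify (b), let $\lambda$ attain $\mathrm{opt}_C(\tau)$. By the claim, we applied Lemma 2 to $\mu=\lambda|_W$ and some $A$. The labeling $\lambda'$ from that lemma also attains $\mathrm{opt}_C(\tau)$, and $\lambda'|_B\in\mathcal L$.

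Having constructed $B$ and $\mathcal L$, we recursively compute $\mathrm{opt}_K$ for each component $K$ of $H-B$. Every arc within $N[C]$ lies within $B$ or within some $N[K]$. By (b),
$$\mathrm{opt}_C(\tau)=\min_{\nu}\Bigl(c(\nu)+\sum_K\bigl(\mathrm{opt}_K(\nu|_{N(K)})-c(\nu|_{N(K)})\bigr)\Bigr),$$
where $\nu$ ranges over the valid members of $\mathcal L$ that extend $\tau$, and values above $s$ are replaced by $\infty$.

The sets $B\cap C$ of different recursive calls are nonempty and pairwise disjoint, so there are at most $n$ calls. Each call takes time $2^{O(ks)}|\varphi|^{O(1)}$, excluding its recursive calls. Multiplying by the at most $2^{ks}$ labelings of $Z$ proves the theorem. ∎

## 5 Tractability and hardness for XOR formulas

For $k=2$, the problem on XOR formulas is W[1]-hard and belongs to XP [1, 2]. For larger $k$, the complexity of the case $s=0$ depends on $k$ modulo $4$.

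**Theorem 7.** *For XOR formulas and fixed $k\ge2$, the following hold.*

1. *If $k\equiv2\pmod4$, Dissimilar $k$-Tuple with $s=0$ is solvable in polynomial time.*
2. *If $k\not\equiv2\pmod4$, it is NP-complete with $s=0$.*
3. *If $k\ge6$ is even, there is a constant $s_k$ such that it is NP-complete with $s=s_k$.*

For $T\subseteq[k]$, let $\Omega_T$ be the graph on the balanced subsets of $[k]$ in which $A$ and $A'$ are adjacent when $A\triangle A'\triangle T$ is balanced. This graph is loopless whenever $T$ is unbalanced.

*Proof of (1) and (2).* Let $k\equiv2\pmod4$. In a tuple of cost $0$, each variable is true an odd number of times. Hence $\alpha_1+\dots+\alpha_k$ is the all-ones vector $\mathbf 1$ over $\mathbb F_2$. As a sum of an even number of solutions, $\mathbf 1$ solves the homogeneous system. Conversely, if $\varphi$ is satisfiable and $\mathbf 1$ solves the homogeneous system, then $\varphi$ has a complementary pair. Both conditions can be tested in polynomial time.

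Now let $k\not\equiv2\pmod4$. Given a graph $G$, take a variable $x_v$ for each vertex and an equation $y_{uv}=x_u\oplus x_v$, with a new variable $y_{uv}$, for each edge. The feasible labelings of cost $0$ correspond to the homomorphisms from $G$ to $\Omega_\emptyset$.

Partition $[k]$ into four possibly empty parts $E_0,\dots,E_3$ whose sizes differ by at most one. Since $k\not\equiv2\pmod4$, the union of any two parts is balanced. The sets $E_0\cup E_1$, $E_0\cup E_2$, and $E_0\cup E_3$ thus form a triangle in $\Omega_\emptyset$, and Theorem 2 applies. ∎

For (3), we need a gadget whose optimal labelings give one variable a prescribed unbalanced label, up to symmetry.

**Lemma 4.** *Let $k\ge5$ and $\emptyset\ne T\subsetneq[k]$. There is a satisfiable XOR formula $\psi$ with a variable $z$ such that every minimum-cost feasible labeling has $|\lambda(z)|\in\{|T|,k-|T|\}$, and some such labeling has $\lambda(z)=T$.*

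*Proof.* For every nonempty $J\subsetneq[k]$, take $|J|(k-|J|)$ copies of a variable $z_J$, forced to be equal. Add the equations $z_J=\bigoplus_{i\in J}z_{\{i\}}$ for $|J|\ge2$. The solutions correspond to the vectors $p\in\mathbb F_2^k$, through $z_J=\sum_{i\in J}p_i$. Let $z=z_T$.

Identify subsets of $[k]$ with vectors, and let $e_1,\dots,e_k$ be the unit vectors. The multiplicity $|J|(k-|J|)$ counts the pairs $i<j$ with $\langle J,e_i+e_j\rangle=1$. The distance between the solutions given by $p\ne q$ is therefore
$$\sum_{i<j}\bigl|\{J\subseteq[k]:\langle J,p+q\rangle=\langle J,e_i+e_j\rangle=1\}\bigr|.$$
A summand equals $2^{k-1}$ if $p+q=e_i+e_j$, and $2^{k-2}$ otherwise. So the distance is largest exactly when $p$ and $q$ differ in two coordinates.

The tuple $(e_1,\dots,e_k)$ attains this largest distance for all pairs, and it gives $\lambda(z)=T$. Hence the optimal tuples $(p^1,\dots,p^k)$ are exactly those whose vectors are pairwise at distance two.

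In such a tuple, the vectors $p^1+p^j$ for $j\ge2$ are $k-1\ge4$ distinct, pairwise intersecting two-element sets. They therefore have a common element $a$. With $b=p^1+e_a$, the vectors $p^j+b$ are the $k$ unit vectors in some order. Thus $z$ is true in exactly $|T|$ or exactly $k-|T|$ of the solutions. ∎

*Proof of Theorem 7(3).* Let $k=2r\ge6$ and $T=\{5,\dots,r+2\}$, a set of size $r-2$. Take $\psi$ and $z$ from Lemma 4, and let $s_k$ be the minimum cost for $\psi$. Given a graph $G$, add a variable $x_v$ for each vertex and an equation $y_{uv}=x_u\oplus x_v\oplus z$ for each edge.

A feasible labeling has cost at most $s_k$ exactly when it is optimal on $\psi$ and all new variables have balanced labels. The latter condition says that the labels of the $x_v$ define a homomorphism from $G$ to $\Omega_{\lambda(z)}$. Permuting $[k]$ and taking complements both preserve balancedness, so $\Omega_{\lambda(z)}\cong\Omega_T$ by Lemma 4. The instance is therefore positive if and only if $G$ has a homomorphism to $\Omega_T$.

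The graph $\Omega_T$ is loopless, and the sets $T\cup\{1,2\}$, $T\cup\{1,3\}$, and $T\cup\{1,4\}$ form a triangle in it. Theorem 2 completes the proof. ∎

## 6 W[1]-hardness of the minimum-distance variant for double Horn formulas

The *minimum-distance variant* of Dissimilar $k$-Tuple asks for satisfying assignments with
$$\binom k2\min_{i<j}|\alpha_i\triangle\alpha_j|\ge\lfloor k^2/4\rfloor n-s.$$
Every such tuple has cost at most $s$. For $k=2$ the two problems coincide, but Theorem 6 does not carry over to larger even $k$ unless FPT = W[1].

**Theorem 8.** *For every fixed even $k\ge4$, the minimum-distance variant is W[1]-hard parameterized by $s$, even for double Horn formulas.*

We use the hardness of finding a solution of prescribed weight to a system of implications, due to Marx [16], in the following form. Given an instance $(G,t)$ of Clique with $t\ge2$, let $q=\binom t2+1$ and $m=tq+\binom t2$. The formula $\psi_G$ has a block of size $q$ for each vertex. For each edge, it has a variable that implies the blocks of both ends.

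**Observation 1.** *The formula $\psi_G$ has a solution with exactly $m$ true variables if and only if $G$ has a clique of size $t$.*

Indeed, a clique gives such a solution. Conversely, suppose that a solution has $a$ true blocks and $b$ true edge variables, with $aq+b=m$. Then $a\le t$ and $b\le\binom a2$, which forces $a=t$ and $b=\binom t2$.

*Proof of Theorem 8.* Let $k=2r$, and let $G'$ consist of $r$ disjoint copies of $G$. Call the variables of $\psi_{G'}$ *upper*. Add $rm$ *lower* variables and a block $h$ of size $2km+1$. Add the clauses $h\to u$ for every upper variable $u$ and $w\to h$ for every lower variable $w$.

Write the number of variables created so far as $M+4m$, and note that $M>km$. Add $\binom kr-1$ isolated blocks of size $M$. We call these blocks and $h$ the *main blocks*. Set $s=km$.

Let $\gamma=2\binom{k-2}{r-1}$ be the number of balanced sets that contain exactly one of two given indices. Double counting gives $\binom k2\gamma=r^2\binom kr$. Since $n=\binom krM+4m$, we obtain
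$$r^2n-s=\binom k2(\gamma M+2m).$$
The task is thus to make all distances at least $\gamma M+2m$.

Consider a feasible labeling in which the main blocks have balanced labels, and let $A=\lambda(h)$. For $i\notin A$, let $F_i$ be the set of upper variables that are true in $\alpha_i$. For $i\in A$, let $F_i$ be the set of lower variables that are false in $\alpha_i$. Upper labels contain $A$ and lower labels are contained in $A$, so $\sum_i|F_i|\le c(\lambda)$.

Let $\gamma_{ij}$ be the number of main blocks on which $\alpha_i$ and $\alpha_j$ differ. Then $|\alpha_i\triangle\alpha_j|=\gamma_{ij}M+\eta_{ij}$, where
$$\eta_{ij}=\begin{cases}4m-|F_i|-|F_j|&\text{if exactly one of $i,j$ is in $A$,}\\ |F_i\triangle F_j|&\text{otherwise.}\end{cases}$$

Suppose that $G$ has a clique of size $t$. Give the main blocks pairwise different balanced labels, so that all $\gamma_{ij}=\gamma$. Choose the sets $F_i$ pairwise disjoint and of size $m$. For $i\notin A$, this is possible by applying Observation 1 to a separate copy of $G$ for each $i$. All distances then equal $\gamma M+2m$.

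Conversely, suppose that all distances are at least $\gamma M+2m$. The cost is then at most $km$, so the main blocks have balanced labels and all $\eta_{ij}\le km<M$. It follows that $\gamma_{ij}\ge\gamma$ for all pairs. Since $\sum_{i<j}\gamma_{ij}=r^2\binom kr=\binom k2\gamma$, equality holds throughout. Hence all $\eta_{ij}\ge2m$.

Both $A$ and its complement have at least two elements. So there are $i\notin A$ and $j\in A$ with $|F_i|,|F_j|\ge m$. The inequality $\eta_{ij}\ge2m$ now gives $|F_i|=m$. By Observation 1, $G'$ has a clique of size $t$, and so does $G$. ∎

The same gadget shows that finding two solutions of a 2CNF formula that agree on *exactly* $m$ variables is W[1]-hard parameterized by $m$. This is the case of Exact Differ SAT left open in [2, Table 1]. Add to $\psi_G$ a block of size $m+1$ that implies every variable. Two solutions that agree on exactly $m$ variables must differ on this block. One of them is then the all-ones assignment, and the other makes exactly $m$ variables of $\psi_G$ true. By Observation 1, such a pair exists if and only if $G$ has a clique of size $t$.

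When the even number $k$ is part of the input, Theorems 5 and 6 leave a gap between $2^{\Omega(s)}$ and $2^{O(s^2)}$. We leave the optimal dependence on $s$ in that setting open.
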